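\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{The Dual Curvature of Entropic Optimal Transport\\ with One Random Marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
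\maketitle

\begin{abstract}
The complexity bound of Gorbunov, Dvinskikh and Gasnikov for stochastic approximation of population Wasserstein barycenters on $n$ atoms contains either the factor $\exp(\|C\|_\infty/\mu)$ or a power of $1/\gamma$. Here $C$ is the cost, $\mu$ is the regularization parameter, and $\gamma$ is the smallest positive eigenvalue of the dual Hessian at the solution. We determine the worst-case order of $\gamma$ when one marginal $q$ is uniformly distributed on the simplex.

For every $C$, $\mu$ and positive marginal $p$ fixed before $q$ is drawn, $1/(\mu\gamma)=O(1/p_{\min}+n^3\ln n)$ with probability $0.99$. We prove a matching lower bound whenever $p_{\min}\ge n^{-2+c}$ for a fixed $c>0$. It is attained by the squared distance on a one-dimensional grid with small $\mu$. In the same model, the factor $\exp(\|C\|_\infty/\mu)$ in the linear rate of Sinkhorn's algorithm can be replaced by $O(n^2\ln n)$, and this order is optimal for its asymptotic rate from the worst starting point.

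The upper bounds extend to log-Lipschitz densities, with linear dependence on the Lipschitz constant. For such populations we obtain a complexity bound for stochastic approximation that contains neither $\gamma$ nor an exponential factor.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
We study the entropic optimal transport problem between probability vectors $p,q\in\R^n$,
\begin{equation}\label{eq:eot}
\cW_\mu(p,q)=\min_{\pi\ge0,\ \pi\one=p,\ \pi^\top\one=q}\ \sum_{i,j=1}^n\left(C_{ij}\pi_{ij}+\mu\pi_{ij}\ln\pi_{ij}\right),
\end{equation}
where $C\in\R_+^{n\times n}$ and $\mu>0$. A population barycenter is a minimizer of $\EE_q\cW_\mu(p,q)$ over $p$. Stochastic approximation (SA) looks for it by drawing a new sample $q^k$ at step $k$ and moving against $\nabla_p\cW_\mu(p^k,q^k)$. This gradient has no closed form. It is the maximizer $\lambda^*\perp\one$ of $\la\lambda,p\ra-\cW^*_{q,\mu}(\lambda)$, where \cite{CP}
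\begin{equation}\label{eq:dual}
\cW^*_{q,\mu}(\lambda)=\mu\sum_{j=1}^nq_j\ln\left(\frac1{q_j}\sum_{i=1}^n\exp\left(\frac{\lambda_i-C_{ij}}{\mu}\right)\right).
\end{equation}
So the inner solver has to be accurate in the argument, and its running time depends on the curvature
\begin{equation}\label{eq:gamma}
\gamma=\min\left\{\la f,\nabla^2\cW^*_{q,\mu}(\lambda^*)f\ra:\ f\perp\one,\ \|f\|_2=1\right\}.
\end{equation}
The direction $\one$ is excluded because it always lies in the kernel of the Hessian.

Gorbunov, Dvinskikh and Gasnikov \cite[Section~8]{GDG}, following \cite{Dv}, bound the number of arithmetic operations that SA needs to find the barycenter within Euclidean distance $\e$ by
\begin{equation}\label{eq:source}
\widetilde O\left(\frac{n^3\|C\|_\infty^2}{\mu^2\e^2}\min\left\{\exp\left(\frac{\|C\|_\infty}{\mu}\right)\left(\frac{\|C\|_\infty}{\mu}+\ln\frac{\|C\|_\infty}{\gamma\mu^2\e^4}\right),\ \sqrt{\frac{n}{\gamma\mu^3\e^4}}\right\}\right).
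\end{equation}
They remark that the available estimates of $\gamma$ decay exponentially with $n$. The size of \eqref{eq:source} is one of their reasons to prefer a decentralized dual method applied to the sample average approximation (SAA).

For arbitrary $p$ and $q$ the curvature can indeed be exponentially small in $\|C\|_\infty/\mu$ (see Section~\ref{sec:known}). In SA, however, $q^k$ is drawn after $C$, $\mu$ and $p^k$ have been chosen. We ask how much this independence improves the two terms under the minimum in \eqref{eq:source}, and where the improvement stops.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A polynomial bound for every cost and every regularization.} Let $q$ have a density whose logarithm is $\Lambda$-Lipschitz in total variation. The uniform distribution has $\Lambda=0$. For every fixed $C$, $\mu$ and positive $p$, with probability at least $1-\beta$,
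\[
\frac1{\mu\gamma}\le\frac1{p_{\min}}+\frac{9n^2(n+\Lambda)\ln(2n)}{\beta}
\]
(Theorem~\ref{thm:upper}). To our knowledge, no polynomial bound that is uniform in both $C$ and $\mu$ was known for a random marginal.

\item \textbf{A matching lower bound.} Let $q$ be uniform and $p_{\min}\ge n^{-2+c}$ for a fixed $c>0$. For the squared distance on a grid of $[0,1]$ and $\mu\le1/(6n^2\ln n)$, we have $1/(\mu\gamma)=\Omega(n^3\ln n)$ with probability tending to one (Theorem~\ref{thm:lower}). Hence the exponent and the logarithm are both necessary. For large $\Lambda$, a second example matches the term $n^2\Lambda$ up to logarithmic factors (Theorem~\ref{thm:lowerL}).

\item \textbf{The linear rate of Sinkhorn's algorithm.} For uniform $q$, with probability $0.99$, the factor $\exp(\|C\|_\infty/\mu)$ in the number of Sinkhorn updates can be replaced by $O(n^2\ln n)$. This holds for all fixed $C$, $\mu$ and positive $p$. The order $n^2\ln n$ is optimal for the asymptotic rate from the worst starting point (Theorem~\ref{thm:sinkhorn} and Corollary~\ref{cor:sinkhorn}). For log-Lipschitz populations, the cost of the gradients in SA becomes polynomial in $n$ and $\Lambda$, and polylogarithmic in $1/\mu$ and the inverse accuracy (Corollary~\ref{cor:sa}).
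\end{itemize}

\subsection{Outline of the Paper}
Section~\ref{sec:notation} defines the condition number that we work with, and Section~\ref{sec:known} reviews earlier bounds. The upper bounds are in Section~\ref{sec:upper} and the lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:app} applies them to Sinkhorn's algorithm and to SA. Section~\ref{sec:discussion} lists limitations and open questions. The longer proofs are in the appendix.

\section{Notation and Definitions}\label{sec:notation}
Throughout, $n\ge2$ and $p,q$ belong to the open simplex $\Sigma=\{q\in\R^n: q_j>0,\ \sum_jq_j=1\}$. We write $p_{\min}=\min_ip_i$, $\|C\|_\infty=\max_{i,j}C_{ij}$ and $\osc(v)=\max_jv_j-\min_jv_j$. The standard basis is $e_1,\dots,e_n$, and $\II\{\cdot\}$ is an indicator. Logarithms of vectors are taken entrywise. Densities, Jacobians and divergences on $\Sigma$ refer to its $(n-1)$-dimensional affine hull.

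Fix $C$, $\mu$ and $p$. Since $q$ is the random marginal, we use the dual variable $v\in\R^n$ attached to $q$:
\begin{equation}\label{eq:Phi}
\Phi(v)=\sum_ip_i\ln\sum_je^{v_j-C_{ij}/\mu},\qquad
x_{ij}(v)=\frac{e^{v_j-C_{ij}/\mu}}{\sum_ke^{v_k-C_{ik}/\mu}},\qquad
\pi_{ij}(v)=p_ix_{ij}(v).
\end{equation}
With $x_i=(x_{i1},\dots,x_{in})^\top$ we have
\[
\nabla\Phi=\sum_ip_ix_i,\qquad G:=\nabla^2\Phi=\sum_iG_i,\qquad G_i=p_i\left(\diag(x_i)-x_ix_i^\top\right).
\]
The kernel of $G$ is spanned by $\one$, and $G^{-1}$ denotes its inverse on $\one^\perp$. The map $\nabla\Phi:\one^\perp\to\Sigma$ is a diffeomorphism (Appendix~\ref{app:basic}). Let $v^*$ be the preimage of $q$. Then $\pi(v^*)$ solves \eqref{eq:eot}, and $\lambda^*$ is the orthogonal projection onto $\one^\perp$ of $\lambda(v^*)$, where
\begin{equation}\label{eq:lambda}
\lambda_i(v)=\mu\ln p_i-\mu\ln\sum_je^{v_j-C_{ij}/\mu}.
\end{equation}
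When the argument $v$ is omitted, it equals $v^*$. In particular, $x_i$, $\pi$ and $G$ are smooth functions of $q$.

\begin{definition}[Condition number]\label{def:kappa}
For $v\in\R^n$ put
\[
\kappa(v)=\max_{g\notin\R\one}\frac{\osc(g)^2}{\la g,G(v)g\ra}=\max_{j,k}\left\la e_j-e_k,G(v)^{-1}(e_j-e_k)\right\ra,
\]
and let $\kappa=\kappa(v^*)$.
\end{definition}

Both Hessians come from the quadratic form $\cE(f,g)=\sum_{i,j}\pi_{ij}(f_i-g_j)^2$. Indeed, differentiating \eqref{eq:dual} gives $\mu\nabla^2\cW^*_{q,\mu}(\lambda^*)=\diag(p)-\pi\diag(q)^{-1}\pi^\top$, and completing squares gives
\begin{equation}\label{eq:energy}
\mu\la f,\nabla^2\cW^*_{q,\mu}(\lambda^*)f\ra=\min_g\cE(f,g),\qquad
\cE(f,g)=\sum_ip_i\left(f_i-\la x_i,g\ra\right)^2+\la g,Gg\ra.
\end{equation}

\begin{lemma}\label{lem:compare}
We always have $\kappa\ge1/q_{\min}\ge n$ and
\[
\frac{n-1}{n\,p_{\min}}\le\frac1{\mu\gamma}\le\frac1{p_{\min}}+\frac{n\kappa}4.
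\]
\end{lemma}
\begin{proof}
The lower bounds follow from \eqref{eq:energy}, since $\cE(0,e_j)=q_j$, $\cE(e_i,0)=p_i$ and $\|e_i-\one/n\|_2^2=(n-1)/n$. For the upper bound take $f\perp\one$ and any $g$. Let $\bar g_i=\la x_i,g\ra$, and let $c$ be the midpoint of the range of $g$. Then
\[
\|f\|_2\le\|f-\bar g\|_2+\|\bar g-c\one\|_2
\le\sqrt{\frac1{p_{\min}}}\sqrt{\sum_ip_i(f_i-\bar g_i)^2}+\sqrt{\frac{n\kappa}4}\sqrt{\la g,Gg\ra}.
\]
It remains to apply the Cauchy--Schwarz inequality and \eqref{eq:energy}.
\end{proof}

\begin{definition}[Regular density]\label{def:regular}
A probability density $\rho>0$ on $\Sigma$ is $\Lambda$-regular if
\[
|\ln\rho(q)-\ln\rho(q')|\le\frac\Lambda2\|q-q'\|_1\qquad\text{for all }q,q'\in\Sigma.
\]
We write $\nu=n+\Lambda$.
\end{definition}

This class contains small random perturbations of any population. For a probability vector $q^0$, the density proportional to $\exp(-\frac\Lambda2\|q-q^0\|_1)$ on $\Sigma$ is $\Lambda$-regular. Along each ray from $q^0$, the distance $s=\|q-q^0\|_1$ has a density proportional to $s^{n-2}e^{-\Lambda s/2}$, truncated from above. Hence $\EE\|q-q^0\|_1\le2n/\Lambda$. Mixtures over $q^0$ remain $\Lambda$-regular. So a perturbation of expected $\ell_1$-size at most $\sigma$ makes any population $(2n/\sigma)$-regular.

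\section{Known Bounds for the Dual Curvature}\label{sec:known}
Summing the inequality $\pi_{ij}\pi_{kl}\ge e^{-2\|C\|_\infty/\mu}\pi_{il}\pi_{kj}$ over $k,l$ gives $\pi_{ij}\ge e^{-2\|C\|_\infty/\mu}p_iq_j$. This yields the standard estimate $\mu\gamma\ge p_{\min}e^{-2\|C\|_\infty/\mu}$. The exponential cannot be avoided in general. If $p=q=\one/n$ and $C_{ij}=\II\{i\ne j\}$, then $\pi_{ij}\le e^{-1/\mu}/n$ for $i\ne j$, and taking $g=f$ in \eqref{eq:energy} gives $\mu\gamma\le2e^{-1/\mu}$. The classical linear rate of Sinkhorn's algorithm \cite{FL} has the same exponential dependence. Its asymptotic rate is determined by the second singular value of the normalized plan \cite{Kn}. Lower bounds on the dual Hessian are also used in statistics \cite{BB,GM}.

Better rates are known under assumptions on the cost or on the kernel $e^{-C/\mu}$. The polynomial bounds of \cite{De,CDV} use a geometric cost and a marginal that has a density on Euclidean space. For finite matrices, there are bounds in terms of a spectral gap \cite{KLR} or the algebraic connectivity \cite{QGGU}, and bounds for dense matrices \cite{He}. The general results of \cite{DGK,CMTV} control the error in the marginals. Converting it to the error in $\lambda^*$ requires a curvature estimate. Table~\ref{tab:main} compares the general case with our results.

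\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Marginal $q$ & $1/(\mu\gamma)$ & Sinkhorn: factor at $\ln(1/\delta)$ & Citation\\ \hline
arbitrary ($n$ fixed, $\mu\to0$) & $e^{\Theta(\|C\|_\infty/\mu)}$ & $e^{\Theta(\|C\|_\infty/\mu)}$ & \cite{FL}, folklore\\ \hline
uniform on $\Sigma$ & $\Theta(n^3\ln n)$ & $\Theta(n^2\ln n)$ & this paper\\ \hline
$\Lambda$-regular & $O(n^2(n+\Lambda)\ln n)$ & $O(n(n+\Lambda)\ln n)$ & this paper\\ \hline
\end{tabular}
\caption{Worst-case bounds for $p=\one/n$, where $\delta$ is the accuracy in the dual variable. In the last two rows the worst case is over $C$, $\mu$ and the starting point, and the bounds hold with constant probability.}
\label{tab:main}
\end{table}

Our model is an instance of smoothed analysis \cite{ST}. At $\mu=0$, the fact that a random perturbation keeps a problem away from degeneracy is familiar from isolation lemmas \cite{MVV,BV}. It is also used in the smoothed analysis of minimum-cost flows with random costs \cite{BCMRR}. These arguments vary one parameter and follow the changes of a discrete optimal solution. For $\mu>0$ the plan has full support, so we replace that step by a differential inequality for leverage scores.

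\section{Random Marginal: Upper Bounds}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Fix $C$, $\mu>0$ and $p\in\Sigma$. Let $q$ have a $\Lambda$-regular density, and put $K=35\,n(n+\Lambda)\ln(2n)$. Then
\begin{equation}\label{eq:tail}
\PP\{\kappa\ge t\}\le\frac Kt\qquad\text{for all }t>0.
\end{equation}
Consequently, for $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\frac1{\mu\gamma}\le\frac1{p_{\min}}+\frac{9n^2(n+\Lambda)\ln(2n)}\beta.
\]
If $q$ is uniform on $\Sigma$, then also $(\EE\sqrt\kappa)^2\le(3+o(1))n^2\ln n$, where the $o(1)$ term depends only on $n$.
\end{theorem}

The bound on $\kappa$ does not depend on $p$. The term $1/p_{\min}$ in the bound on $\gamma$ is necessary by Lemma~\ref{lem:compare}. The same lemma gives $\kappa\ge1/q_1$, so $\EE\kappa=\infty$ for uniform $q$. We state the moment of order $1/2$ because $\gamma^{-1/2}$ is what appears in \eqref{eq:source}.

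The proof consists of four lemmas. They use the quantities
\begin{equation}\label{eq:defs}
a_{ij}=e_j-x_i,\qquad r_{ij}=\la a_{ij},G^{-1}a_{ij}\ra,\qquad\ell_{ij}=\pi_{ij}r_{ij},\qquad B_i=G^{-1/2}G_iG^{-1/2},\qquad\tau_i=\tr B_i,
\end{equation}
where $B_i$ acts on $\one^\perp$. Since $G_i=\sum_j\pi_{ij}a_{ij}a_{ij}^\top$, the numbers $\ell_{ij}$ are leverage scores, and
\begin{equation}\label{eq:sums}
0\preceq B_i\preceq I,\qquad\sum_j\ell_{ij}=\tau_i,\qquad\sum_i\tau_i=n-1.
\end{equation}
We also put
\[
\cN(t)=\sum_{i,j}\ell_{ij}\,\II\{r_{ij}\ge t\},\qquad Z=\sum_i\frac{\tau_i}{p_i}.
\]

View $\pi$ as an electrical network on the rows and columns. Then $\kappa$ is the largest effective resistance between two columns, and $\cN(t)$ is a weighted count of the edges of large resistance. The first lemma is deterministic and comes from a random spanning tree of this network.

\begin{lemma}\label{lem:tree}
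For all $q\in\Sigma$ and $t>0$, we have $\min\{\kappa,t\}\le\int_0^t\cN(s)\,ds+3Z$.
\end{lemma}

The second lemma controls the total leverage of a row. Its proof is a change of variables of the kind used to express mixed volumes through gradient maps \cite{Gr}.

\begin{lemma}\label{lem:det}
If $q$ has a $\Lambda$-regular density, then for every $i$,
\[
\EE\tau_i\le\nu p_i,\qquad\EE\tau_i^2\le3\nu p_i\,\EE\tau_i+9\nu p_i.
\]
If $q$ is uniform, then $\EE\tau_i=(n-1)p_i$ and $\EE[\tau_i^2-\tr B_i^2]=(n-1)(n-2)p_i^2$.
\end{lemma}

The third lemma is the main step. When $q$ moves in the direction $a_{ij}$, the entry $\pi_{ij}$ grows at rate $\ell_{ij}$. This rate cannot fall quickly, however large $r_{ij}$ is.

\begin{lemma}\label{lem:derivative}
Fix $i,j$, and let $D$ be the derivative with respect to $q$ in the direction $a_{ij}(q)$. Put $m_{ij}=\la G^{-1}a_{ij},G_iG^{-1}a_{ij}\ra\in[0,r_{ij}]$. Then
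\[
D\pi_{ij}=\ell_{ij},\qquad D\ell_{ij}\ge-\frac{\pi_{ij}(2r_{ij}-m_{ij})}{p_i},\qquad\dv a_{ij}=-\frac{\tau_i}{p_i}.
\]
\end{lemma}

Integration by parts along these $n^2$ vector fields gives a bound on $\cN$ in which neither $C$ nor $\mu$ appears.

\begin{lemma}\label{lem:weak}
If $q$ has a $\Lambda$-regular density, then $\EE\cN(t)\le15n\nu/t$ for all $t>0$. If $q$ is uniform, then $\EE\cN(t)\le(n-1)(3n-2)/t$.
\end{lemma}

The lemmas and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}.

\section{Random Marginal: Lower Bounds}\label{sec:lower}
In this section the atoms are $1/n,2/n,\dots,1$ and the cost is
\begin{equation}\label{eq:line}
C_{ij}=\left(\frac{i-j}n\right)^2.
\end{equation}
For small $\mu$ the plan is close to the monotone coupling. Whenever a partial sum of $q$ lands at a small distance $d$ from a partial sum of $p$, this coupling has a bottleneck of resistance about $1/d$. Each dyadic range of $d$ between $n^{-2}$ and $p_{\min}$ contributes a total resistance of order $n^2$. This is the source of the logarithm.

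\begin{theorem}\label{thm:lower}
Let $C$ be given by \eqref{eq:line}, let $0<\mu\le1/(6n^2\ln n)$, and let $q$ be uniform on $\Sigma$. Let $p=p(n)\in\Sigma$ satisfy $L:=\ln(n^2p_{\min})\to\infty$ as $n\to\infty$. Then, with probability $1-O(1/L)$,
\[
\kappa\ge(2-o(1))\,n^2L,\qquad\frac1{\mu\gamma}\ge\left(\frac16-o(1)\right)n^3L.
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $c\in(0,1]$. Let $q$ be uniform on $\Sigma$ and $p_{\min}\ge n^{-2+c}$. Then, as $n\to\infty$,
\begin{align*}
(2c-o(1))\,n^2\ln n&\le\sup_{C,\mu}\left(\EE\sqrt\kappa\right)^2\le(3+o(1))\,n^2\ln n,\\
\left(\frac c6-o(1)\right)n^3\ln n&\le\sup_{C,\mu}\left(\EE\frac1{\sqrt{\mu\gamma}}\right)^2\le\left(\frac34+o(1)\right)n^3\ln n.
\end{align*}
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}, since $L\ge c\ln n$. The upper bounds follow from Theorem~\ref{thm:upper} and the inequality $(\mu\gamma)^{-1/2}\le n+\frac12\sqrt{n\kappa}$, which is a consequence of Lemma~\ref{lem:compare}.
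\end{proof}

Under these assumptions, the second term under the minimum in \eqref{eq:source} has expectation $O(n^2\sqrt{\ln n}/(\mu\e^2))$. No estimate of $\gamma$ that holds for all $C$ and $\mu$ can lower this order.

The next result concerns concentrated populations. Its density is borrowed from the wavelet mechanism of differential privacy \cite{XWG}, which perturbs a histogram while keeping all its partial sums accurate.

\begin{theorem}\label{thm:lowerL}
Let $n=2^d+1$ with an integer $d\ge1$, let $p=\one/n$, and let $\Lambda\ge8n(d+1)^2$. There is a $\Lambda$-regular density such that, for the cost \eqref{eq:line} and $0<\mu\le1/(n^2\ln(n^3\Lambda))$, with probability at least $1/2$,
\[
\kappa\ge\frac{(n-1)^2\Lambda}{7n(d+1)^{3/2}},\qquad\frac1{\mu\gamma}\ge\frac{(n^2-1)\Lambda}{84(d+1)^{3/2}}.
\]
\end{theorem}

In this range, Theorem~\ref{thm:upper} is therefore tight up to a factor $O(\ln^{5/2}n)$. Both theorems are proved in Appendix~\ref{app:lower}.

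\section{Application to Population Wasserstein Barycenters}\label{sec:app}
\subsection{Sinkhorn's Algorithm}
The condition number converts the error in the marginal into the error in the dual variable. The argument is the usual one for generalized self-concordant functions \cite{Ba,BB}.

\begin{lemma}\label{lem:error}
Let $v,v'\in\R^n$ and $\omega=\osc(v-v')$. Then $\kappa(v')\le e^\omega\kappa(v)$ and
\[
1-e^{-\omega}\le\frac{\kappa(v)}2\|\nabla\Phi(v)-\nabla\Phi(v')\|_1.
\]
\end{lemma}

Algorithm~\ref{alg:sinkhorn} is Sinkhorn's algorithm with the stopping rule that this lemma suggests. We count exact arithmetic operations, exponentials and logarithms at unit cost. An update costs $O(n^2)$. The test costs $O(n^3)$ and is made once per $n$ updates.

\begin{algorithm}[ht]
\caption{{\tt Sinkhorn}$(\mu,v^0,\delta)$}\label{alg:sinkhorn}
\begin{algorithmic}[1]
\REQUIRE $C$, $p$, $q$, $\mu$, starting point $v^0$, accuracy $\delta\in(0,1]$
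\STATE $v\leftarrow v^0$
\REPEAT
\STATE Apply the update $v\leftarrow v+\ln q-\ln\nabla\Phi(v)$ exactly $n$ times
\UNTIL{$\kappa(v)\,\|\nabla\Phi(v)-q\|_1\le\delta$}
\ENSURE $v$
\end{algorithmic}
\end{algorithm}

Let $v^t$ be the result of $t$ updates. We define the asymptotic rate as
\[
\varrho=\sup_{v^0}\ \limsup_{t\to\infty}\ \osc(v^t-v^*)^{1/t}.
\]

\begin{theorem}\label{thm:sinkhorn}
For all $C$, $\mu$ and $p,q\in\Sigma$, Algorithm~\ref{alg:sinkhorn} returns $v$ with $\osc(v-v^*)\le\delta$ after at most
\[
2\kappa\left(\osc(v^0-v^*)+\ln\frac{11\kappa}\delta\right)
\]
updates. For $v^0=\ln q$ we have $\osc(v^0-v^*)\le\|C\|_\infty/\mu$. Moreover, $(1-\varrho)^{-1}\le\kappa/4$, and $1-\varrho=n\mu\gamma$ when $p=\one/n$.
\end{theorem}

The formula for $\varrho$ is the known spectral description of the rate \cite{Kn}. Combining Theorem~\ref{thm:sinkhorn} with Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the following.

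\begin{corollary}\label{cor:sinkhorn}
Let $q$ be uniform on $\Sigma$. For every fixed $C$, $\mu$ and $p\in\Sigma$, with probability at least $0.99$, {\tt Sinkhorn}$(\mu,\ln q,\delta)$ makes
\[
O\left(n^2\ln n\left(\frac{\|C\|_\infty}\mu+\ln\frac n\delta\right)\right)
\]
updates. Conversely, for the cost \eqref{eq:line}, $p=\one/n$ and $\mu\le1/(6n^2\ln n)$, we have $(1-\varrho)^{-1}\ge(\frac16-o(1))n^2\ln n$ with probability tending to one.
\end{corollary}

\subsection{SA Approach}
The remaining factor $\|C\|_\infty/\mu$ can be exchanged for $\widetilde O(n)$ by the standard device of halving the regularization. Schmitzer \cite{Sch} proved a stability bound for this step in terms of a common denominator of the marginals. The next lemma has the same form, with $\kappa$ in place of the denominator.

\begin{lemma}\label{lem:halving}
Let $v$ and $v'$ be the dual solutions for the parameters $2\mu$ and $\mu$, with the same $C,p,q$. Let $\kappa'$ be the condition number for $\mu$. Then $\osc(v'-2v)\le4n\ln(2n\kappa')$.
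\end{lemma}

Let $J$ be the smallest positive integer with $2^J\mu\ge\|C\|_\infty$. The method {\tt Scaled-Sinkhorn} starts from $v=\ln q$ and sets $v\leftarrow{\tt Sinkhorn}(2^{J-s}\mu,2v,\delta)$ for $s=1,\dots,J$.

\begin{corollary}\label{cor:sa}
Let $q^1,\dots,q^N$ be independent samples from a $\Lambda$-regular density, and let each $p^k\in\Sigma$ be a measurable function of $q^1,\dots,q^{k-1}$. One of the methods {\tt Sinkhorn} and {\tt Scaled-Sinkhorn} computes all gradients $\nabla_p\cW_\mu(p^k,q^k)$ within Euclidean distance $\hat\delta$ and, with probability at least $1-\beta$, uses
\[
\widetilde O\left(\frac{Nn^3(n+\Lambda)}\beta\min\left\{1+\frac{\|C\|_\infty}\mu,\ n\right\}\right)
\]
operations in total. Here $\widetilde O$ hides powers of the logarithms of $n$, $\nu$, $N$, $2/\beta$, $2+\|C\|_\infty/\mu$ and $2+\mu/\hat\delta$.
\end{corollary}

The outer method of \cite{GDG} uses $N=\widetilde O(n\|C\|_\infty^2/(\mu^2\e^2))$ gradients with $\hat\delta$ of order $\mu\e^2$. Suppose that its iterates stay in $\Sigma$, where the gradient exists. Then, for a $\Lambda$-regular population and constant $\beta$, the minimum in \eqref{eq:source} can be replaced by
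\[
n(n+\Lambda)\min\left\{1+\frac{\|C\|_\infty}\mu,\ n\right\}.
\]
The total is at most $\widetilde O(n^5(n+\Lambda)\|C\|_\infty^2/(\mu^2\e^2))$. Its powers of $\mu$ and $\e$ are those of the per-machine bound in \cite{GDG} for SAA on a star network. Its power of $n$ is larger. The proofs for this section are in Appendix~\ref{app:app}.

\section{Discussion}\label{sec:discussion}
For a uniformly random marginal and $p_{\min}\ge n^{-2+c}$, the worst-case order of $\mu\gamma$ is $1/(n^3\ln n)$. It is attained by the simplest geometric cost, so no more elaborate cost matrix can do worse by more than a constant factor in the sense of Corollary~\ref{cor:tight}.

The results have three limitations. First, the lower bounds concern the curvature and the asymptotic rate of Sinkhorn's algorithm. They do not apply to all transport solvers. Second-order methods such as \cite{CMTV} depend only logarithmically on the marginal error, and Lemma~\ref{lem:error} with \eqref{eq:tail} converts their guarantees into guarantees for $\lambda^*$.

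Second, the exceptional set of marginals $q$ depends on $C$, $\mu$ and $p$. This suffices for SA with fresh samples, but it does not cover the reuse of a sample.

Third, a population without a regular density must be perturbed before Theorem~\ref{thm:upper} applies, and the perturbation changes its barycenter.

\subsection{Possible Extensions}
\begin{itemize}
\item For $p=\one/n$, the leading constant of $\sup_{C,\mu}(\EE\sqrt\kappa)^2$ lies between $2$ and $3$. We do not know its value.
\item Our examples need $\|C\|_\infty/\mu$ of order at least $n^2\ln n$. The sharp bound for smaller ratios is open. So is the optimality of the term $\kappa\|C\|_\infty/\mu$ for a random marginal.
\item It would be useful to treat densities that vanish on a part of the simplex. The proof of Lemma~\ref{lem:weak} then acquires boundary terms.
\end{itemize}

\appendix

\section{Basic Facts}\label{app:basic}
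\paragraph{Derivatives.} For $V\in\R^n$ put $\bar V_l=\la x_l,V\ra$. The derivative of $x_{lk}(v)$ in the direction $V$ is $x_{lk}(V_k-\bar V_l)$. Hence the Jacobian of $x_l$ with respect to $v$ is $G_l/p_l$, and
\begin{equation}\label{eq:cumulants}
\la V,GV\ra=\sum_{l,k}\pi_{lk}(V_k-\bar V_l)^2,\qquad\nabla^3\Phi[V,V,V]=\sum_{l,k}\pi_{lk}(V_k-\bar V_l)^3.
\end{equation}

\paragraph{The gradient map.} By \eqref{eq:cumulants}, $G$ is positive definite on $\one^\perp$. For $q\in\Sigma$,
\[
\Phi(v)-\la q,v\ra\ge q_{\min}\osc(v)-\|C\|_\infty/\mu.
\]
So the left-hand side has a unique minimizer on $\one^\perp$, and $\nabla\Phi=q$ there. By the inverse function theorem, $\nabla\Phi:\one^\perp\to\Sigma$ is a diffeomorphism. As functions of $q$, the vectors $v^*$ and $x_i$ have Jacobians
\begin{equation}\label{eq:jac}
\frac{\partial v^*}{\partial q}=G^{-1},\qquad\frac{\partial x_i}{\partial q}=\frac1{p_i}G_iG^{-1}\qquad\text{on }\one^\perp.
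\end{equation}

\paragraph{An inner product bound.} If $y\perp\one$, then $|\la y,u\ra|\le\frac12\|y\|_1\osc(u)$.

\section{Auxiliary Results}\label{app:aux}
\begin{lemma}[{\cite[Chapters 2 and 4]{LP}}]\label{lem:networks}
Consider a finite connected graph with conductances $c_e>0$.
\begin{enumerate}
\item The potential of a unit current attains its maximum at the source and its minimum at the sink. The difference of these values is the effective resistance $R$ between the two vertices.
\item The effective resistance satisfies the triangle inequality.
\item Draw a spanning tree $T$ with probability proportional to $\prod_{e\in T}c_e$. Then $\PP\{e\in T\}=c_eR_e$, where $R_e$ is the effective resistance between the ends of $e$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{Le}]\label{lem:lehmann}
Suppose that $\PP\{X>s,Y>s'\}\le\PP\{X>s\}\PP\{Y>s'\}$ for all $s,s'$. Then $\operatorname{Cov}(\phi(X),\phi(Y))\le0$ for every bounded monotone function $\phi$.
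\end{lemma}

\begin{lemma}[{\cite[Theorem 10.1.4]{OR}}]\label{lem:ostrowski}
Let a map of a finite-dimensional space be differentiable at a fixed point $v^*$, and let its Jacobian there have spectral radius less than one. Then this spectral radius equals the supremum of $\limsup_t\|v^t-v^*\|^{1/t}$ over all orbits that converge to $v^*$.
\end{lemma}

\section{Missing Proofs from Section~\ref{sec:upper}}\label{app:upper}
We use the complete bipartite network in which row $l$ and column $k$ are joined by the conductance $\pi_{lk}$. Give the columns potentials $V_k$ and the rows potentials $\bar V_l=\la x_l,V\ra$. Then the net current leaving each row is zero, and the net current leaving column $k$ is $(GV)_k$. Taking $V=G^{-1}(e_j-e_k)$ shows that $\kappa$ is the largest effective resistance between two columns.

Now fix $i,j$, and let $V$ solve
\begin{equation}\label{eq:V}
GV=a_{ij},\qquad\bar V_i=0.
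\end{equation}
Then $V_j=\la a_{ij},V\ra=r_{ij}$. Lower the potential of row $i$ from $0$ to $-1/p_i$. This adds $x_{ik}$ to the current leaving column $k$, so the result is a unit current from column $j$ to row $i$. By Lemma~\ref{lem:networks}, the effective resistance $R_{ij}$ between these vertices and the potentials satisfy
\begin{equation}\label{eq:maxprinciple}
R_{ij}=r_{ij}+\frac1{p_i},\qquad-\frac1{p_i}\le V_k\le r_{ij},\qquad-\frac1{p_i}\le\bar V_l\le r_{ij}\quad\text{for all }k,l.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:tree}}
Let $T$ be the random spanning tree from Lemma~\ref{lem:networks}. By \eqref{eq:maxprinciple} and \eqref{eq:sums},
\[
\PP_T\{(i,j)\in T\}=\ell_{ij}+x_{ij},\qquad\EE_T[\deg_T(i)-1]=\tau_i.
\]
Consider the path in $T$ between two columns. Each row on it has degree at least two and meets exactly two edges of the path. The triangle inequality and \eqref{eq:maxprinciple} give
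\[
\kappa\le\sum_{(i,j)\in T}r_{ij}+\sum_i\frac{2(\deg_T(i)-1)}{p_i}.
\]
The function $s\mapsto\min\{s,t\}$ is subadditive on $[0,\infty)$. Applying it and averaging over $T$, we get
\[
\min\{\kappa,t\}\le\sum_{i,j}\ell_{ij}\min\{r_{ij},t\}+\sum_{i,j}x_{ij}r_{ij}+2Z.
\]
The first sum equals $\int_0^t\cN(s)\,ds$, and the second equals $Z$. \qed

\subsection{Proof of Lemma~\ref{lem:det}}
For $s\ge0$ define
\[
\Psi_s(q)=\frac{q+s\,x_i(q)}{1+s}.
\]
The functions $x_l(v)$ do not depend on $p$. Therefore $\Psi_s$ is the composition of $q\mapsto v^*$ with the gradient map \eqref{eq:Phi} for the first marginal $(p+se_i)/(1+s)$. By Appendix~\ref{app:basic}, it is a diffeomorphism of $\Sigma$ onto itself. By \eqref{eq:jac}, its Jacobian determinant is $(1+s)^{-(n-1)}\det(I+sB_i/p_i)$. Hence
\begin{equation}\label{eq:change}
\int_\Sigma\rho(\Psi_s(q))\det\left(I+\frac s{p_i}B_i\right)dq=(1+s)^{n-1}.
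\end{equation}
If $\rho$ is constant, the left-hand side is $\EE\det(I+sB_i/p_i)$. Comparing the coefficients of $s$ and $s^2$ gives the two identities.

In general $\frac12\|\Psi_s(q)-q\|_1\le s$, so $\rho(\Psi_s(q))\ge e^{-\Lambda s}\rho(q)$. Then \eqref{eq:change} gives
\[
\EE\det\left(I+\frac s{p_i}B_i\right)\le e^{\nu s}.
\]
The determinant is at least $1+s\tau_i/p_i$. Letting $s\to0$ yields $\EE\tau_i\le\nu p_i$.

Next take $s=p_i$. Since $1+b\ge2^b$ for $b\in[0,1]$, we get $\EE2^{\tau_i}\le e^{\nu p_i}$. If $\tau\ge3\nu p_i$, then $2^{\tau/2}\ge e^{\nu p_i}$. Using $e^u-1\ge u^2$ for $u\ge0$, we find for such $\tau$ that
\[
2^\tau-1\ge2^{\tau/2}\left(2^{\tau/2}-1\right)\ge e^{\nu p_i}\left(\frac{\tau\ln2}2\right)^2\ge\frac{e^{\nu p_i}\tau^2}9.
\]
So $\tau^2\le3\nu p_i\tau+9e^{-\nu p_i}(2^\tau-1)$ for all $\tau\ge0$. Taking expectations and using $1-e^{-\nu p_i}\le\nu p_i$ finishes the proof. \qed

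\subsection{Proof of Lemma~\ref{lem:derivative}}
Write $a=a_{ij}$, $r=r_{ij}$ and $m=m_{ij}$, and let $V$ solve \eqref{eq:V}. The formula for the divergence follows from \eqref{eq:jac}.

By \eqref{eq:jac}, $Dv^*$ equals $V$ up to a multiple of $\one$. Therefore $Dx_{ik}=x_{ik}V_k$, and in particular $D\pi_{ij}=\pi_{ij}r=\ell_{ij}$. By \eqref{eq:cumulants},
\[
m=\sum_k\pi_{ik}V_k^2,\qquad r-m=\sum_{l\ne i}\sum_k\pi_{lk}(V_k-\bar V_l)^2.
\]
Differentiating $r=\la a,G^{-1}a\ra$ with $Da=-Dx_i$ gives
\[
-Dr=-2\la Da,V\ra+\nabla^3\Phi[V,V,V]=\frac{2m}{p_i}+\sum_k\pi_{ik}V_k^3+\sum_{l\ne i}\sum_k\pi_{lk}(V_k-\bar V_l)^3.
\]
We treat row $i$ and the other rows separately. Since $\sum_k\pi_{ik}V_k=0$ and $V_k\le r$,
\[
\frac{2m}{p_i}+\sum_k\pi_{ik}V_k^3=\sum_k\pi_{ik}V_k\left(V_k+\frac1{p_i}\right)^2\le r\sum_k\pi_{ik}\left(V_k+\frac1{p_i}\right)^2=r\left(m+\frac1{p_i}\right).
\]
By \eqref{eq:maxprinciple}, $V_k-\bar V_l\le r+1/p_i$. So the other rows contribute at most $(r+1/p_i)(r-m)$. Adding the two bounds, we get
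\[
-Dr\le r^2+\frac{2r-m}{p_i}.
\]
Finally, $D\ell_{ij}=\pi_{ij}(r^2+Dr)$, and the terms $r^2$ cancel. \qed

\subsection{Proof of Lemma~\ref{lem:weak}}
Fix $i$, $j$ and $t$, and define
\[
h=\min\{\pi_{ij},\ell_{ij}/t\},\qquad Y=\rho\,h\,a_{ij}.
\]
The density $\rho$ is bounded and Lipschitz, so the vector field $Y$ is locally Lipschitz on $\Sigma$.

At a point where $h$ is differentiable, its derivative equals that of any function attaining the minimum. Hence $Dh=D\pi_{ij}$ if $r_{ij}\ge t$, and $Dh=D\ell_{ij}/t$ otherwise. By Lemma~\ref{lem:derivative}, in both cases
\[
Dh\ge\ell_{ij}\II\{r_{ij}\ge t\}-\frac{\pi_{ij}(2r_{ij}-m_{ij})}{tp_i}.
\]
Also $|D\ln\rho|\le\frac\Lambda2\|a_{ij}\|_1\le\Lambda$ and $0\le h\le\ell_{ij}/t$. Thus, almost everywhere,
\begin{equation}\label{eq:div}
\frac{\dv Y}\rho=Dh-\frac{h\tau_i}{p_i}+hD\ln\rho
\ge\ell_{ij}\II\{r_{ij}\ge t\}-\frac1t\left(\frac{2\ell_{ij}-\pi_{ij}m_{ij}+\ell_{ij}\tau_i}{p_i}+\Lambda\ell_{ij}\right).
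\end{equation}
By \eqref{eq:sums} and $0\le\pi_{ij}m_{ij}\le\ell_{ij}$, the right-hand side is bounded on $\Sigma$.

We now check that there is no boundary term. For $k\ne j$, the $k$-th entry of $a_{ij}$ has absolute value $x_{ik}\le q_k/p_i$, and $h\le1$. The $j$-th entry lies in $[0,1]$, and $h\le\pi_{ij}\le q_j$. So $|Y_k|\le q_k\sup\rho/p_i$ for every $k$. On the face $q_k=\eta$ of $\Sigma_\eta=\{q\in\Sigma:q_{\min}\ge\eta\}$, the normal component of $Y$ is a fixed multiple of $Y_k$. By the divergence theorem, $\int_{\Sigma_\eta}\dv Y\to0$ as $\eta\to0$. Hence the right-hand side of \eqref{eq:div} has nonpositive expectation.

We sum over $i$ and $j$. Since $\sum_j\pi_{ij}m_{ij}=\tr(G^{-1}G_iG^{-1}G_i)=\tr B_i^2$, this gives
\[
t\,\EE\cN(t)\le\sum_i\frac{\EE\left[2\tau_i+\tau_i^2-\tr B_i^2\right]}{p_i}+\Lambda(n-1).
\]
Now apply Lemma~\ref{lem:det}. For uniform $q$ the right-hand side equals $2n(n-1)+(n-1)(n-2)=(n-1)(3n-2)$. In general it is at most
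\[
2n\nu+3\nu(n-1)+9n\nu+\Lambda(n-1)\le15n\nu.
\]
This proves both claims. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We have $\cN\le n-1$, and $\EE Z\le n\nu$ by Lemma~\ref{lem:det}. If $\kappa\ge t$, then Lemma~\ref{lem:tree} gives
\[
\frac t2\le\int_{t/(2n)}^t\cN(s)\,ds+3Z.
\]
By Markov's inequality and Lemma~\ref{lem:weak},
\[
\PP\{\kappa\ge t\}\le\frac2t\left(15n\nu\ln(2n)+3n\nu\right)\le\frac Kt.
\]
The bound on $\gamma$ follows from Lemma~\ref{lem:compare} with $t=K/\beta$.

Let $q$ be uniform, let $n$ be large, and take $t=n^2\ln^3n$. By Lemmas~\ref{lem:tree} and~\ref{lem:weak},
\[
\EE\min\{\kappa,t\}\le\int_0^t\min\left\{n,\frac{3n^2}s\right\}ds+3n^2=3n^2\left(2+\ln\frac t{3n}\right)=(3+o(1))n^2\ln n.
\]
By Jensen's inequality and \eqref{eq:tail},
\[
\EE\sqrt\kappa\le\sqrt{\EE\min\{\kappa,t\}}+\int_t^\infty\frac{\PP\{\kappa\ge s\}}{2\sqrt s}\,ds\le\sqrt{(3+o(1))n^2\ln n}+\frac K{\sqrt t}.
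\]
The last term is $o(n)$. \qed

\section{Missing Lemmas and Proofs from Section~\ref{sec:lower}}\label{app:lower}
\subsection{Test Functions}
Let $P_i=p_1+\dots+p_i$ and $Q_j=q_1+\dots+q_j$, with $P_0=Q_0=0$.

\begin{lemma}\label{lem:test}
Let $C$ be given by \eqref{eq:line}, and put $\theta=e^{-1/(n^2\mu)}$. For $i=1,\dots,n-1$, let $w_i\ge0$ and $z_i\in\{Q_1,\dots,Q_{n-1}\}$, with $|z_i-P_i|<p_{\min}/2$ whenever $w_i>0$. Assume that $S:=\sum_iw_i>0$, and put
\[
E=\sum_iw_i^2|z_i-P_i|+2n^2\theta S^2.
\]
Let $f_k=\sum_{i<k}w_i$ for $k=1,\dots,n$, and let $f^\circ$ be the projection of $f$ onto $\one^\perp$. Then
\[
\kappa\ge\frac{S^2}E,\qquad\frac1{\mu\gamma}\ge\frac{\|f^\circ\|_2^2}E.
\]
\end{lemma}
\begin{proof}
We first compare $\pi$ with the monotone coupling $\pi^0$, where $\pi^0_{ij}$ is the length of $(P_{i-1},P_i]\cap(Q_{j-1},Q_j]$. For $i<i'$ and $j'<j$,
\[
C_{ij}+C_{i'j'}-C_{ij'}-C_{i'j}=\frac{2(i'-i)(j-j')}{n^2}\ge\frac2{n^2},
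\]
so $\pi_{ij}\pi_{i'j'}\le\theta^2\pi_{ij'}\pi_{i'j}$. Fix indices $a,b$, and put $\alpha=\sum_{i\le a,j>b}\pi_{ij}$ and $\alpha'=\sum_{i>a,j\le b}\pi_{ij}$. Summation gives $\alpha\alpha'\le\theta^2$. Since $\sum_{i\le a,j\le b}\pi_{ij}=P_a-\alpha=Q_b-\alpha'$, we get
\[
0\le\min\{P_a,Q_b\}-\sum_{i\le a,j\le b}\pi_{ij}=\min\{\alpha,\alpha'\}\le\theta.
\]
The numbers $\min\{P_a,Q_b\}$ are the corresponding partial sums of $\pi^0$. Taking mixed second differences yields $|\pi_{ij}-\pi^0_{ij}|\le2\theta$.

On $(0,1]$ consider the step functions
\[
\tilde f(y)=\sum_iw_i\II\{y>P_i\},\qquad\tilde g(y)=\sum_iw_i\II\{y>z_i\}.
\]
The first equals $f_k$ on $(P_{k-1},P_k]$. The second equals a constant $g_j$ on each $(Q_{j-1},Q_j]$, with $g_1=0$ and $g_n=S$. The intervals between $P_i$ and $z_i$ with $w_i>0$ are disjoint. Hence
\[
\sum_{i,j}\pi^0_{ij}(f_i-g_j)^2=\int_0^1(\tilde f-\tilde g)^2\,dy=\sum_iw_i^2|z_i-P_i|.
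\]
As $|f_i-g_j|\le S$, we obtain $\cE(f,g)\le E$. Both claims now follow from \eqref{eq:energy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
For uniform $q$, the points $Q_1,\dots,Q_{n-1}$ are the order statistics of $n-1$ independent uniform points in $[0,1]$. Let $z_i$ be the one nearest to $P_i$. Put $a=p_{\min}/2$ and
\[
d_i=\min\{|z_i-P_i|,a\},\qquad w_i=\min\{1/d_i,n^2\}\,\II\{d_i<a\}.
\]
Then $w_i^2|z_i-P_i|\le w_i$ and $S\le n^3$. The assumption on $\mu$ gives $\theta\le n^{-6}$. So in Lemma~\ref{lem:test},
\begin{equation}\label{eq:ES}
E\le(1+2/n)S.
\end{equation}

The intervals $(P_i-a,P_i+a)$, $i=1,\dots,n-1$, are disjoint and lie in $[0,1]$. For $i\ne k$ and $0\le s,s'<a$, it follows that
\[
\PP\{d_i>s\}=(1-2s)^{n-1},\qquad
\PP\{d_i>s,\,d_k>s'\}=(1-2s-2s')^{n-1}\le\PP\{d_i>s\}\,\PP\{d_k>s'\}.
\]
Each $w_i$ is the same nonincreasing function of $d_i$. By Lemma~\ref{lem:lehmann}, the $w_i$ have pairwise nonpositive covariances.

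On $[0,a)$ the density of $d_i$ lies between $2(n-1)(1-2ns)$ and $2(n-1)$. For large $n$ we have $n^{-2}\le a\le1/(2n)$. Therefore
\[
\bar w:=\EE w_i=2(n-1)(L+O(1)),\qquad\EE w_i^2\le2n\int_0^\infty\min\{s^{-2},n^4\}\,ds=4n^3.
\]
So $\Var f_k\le4n^4$ for every $k$, including $f_n=S$. By Markov's inequality, with probability at least $1-8/L$,
\[
|S-(n-1)\bar w|\le n^2\sqrt L\qquad\text{and}\qquad\|f-\EE f\|_2\le n^{5/2}\sqrt L.
\]
Since $\EE f_k=(k-1)\bar w$, the projection of $\EE f$ onto $\one^\perp$ has squared norm $\bar w^2n(n^2-1)/12$. On the event above we conclude that
\[
S=(2+o(1))n^2L,\qquad\|f^\circ\|_2^2=\left(\frac13+o(1)\right)n^5L^2.
\]
Lemma~\ref{lem:test} and \eqref{eq:ES} finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lowerL}}
Put $y_k=Q_k-k/n$ for $k=1,\dots,2^d$. We expand $y=\sum_h\zeta_hh$ in the Haar basis of $\R^{2^d}$. This basis consists of the all-ones vector and, for every dyadic block of length at least two, the vector equal to $1$ on its left half, $-1$ on its right half and $0$ elsewhere. The map $q\mapsto\zeta$ is an affine bijection from the affine hull of $\Sigma$ onto $\R^{2^d}$. Let $b=(d+1)/\Lambda$ and
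\[
\rho(q)\propto\exp\Big(-\frac1b\sum_h|\zeta_h|\Big),\qquad q\in\Sigma.
\]

\emph{Regularity.} Moving mass $s$ between two coordinates of $q$ adds $\pm s$ to $y$ on an interval of indices. This changes the coefficient of the all-ones vector by at most $s$. On each of the $d$ levels it changes at most two coefficients, each by at most $s/2$. So $\sum_h|\zeta_h|$ changes by at most $(d+1)s$. Any difference $q-q'$ is a sum of such moves of total mass $\frac12\|q-q'\|_1$. Hence $\rho$ is $\Lambda$-regular.

\emph{Concentration.} First drop the restriction $q\in\Sigma$. Then the $\zeta_h$ are independent Laplace variables of scale $b$, and each $y_k$ is a signed sum of $d+1$ of them. Thus
\[
\EE|y_k|\le b\sqrt{2(d+1)},\qquad\EE e^{\pm y_k/(2b)}=(4/3)^{d+1}.
\]
By assumption $1/(4nb)\ge2(d+1)$. The union bound gives
\[
\PP\left\{\max_k|y_k|\ge\frac1{2n}\right\}\le\left(\frac8{3e^2}\right)^{d+1}<\frac14.
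\]
Together with Markov's inequality, this shows that the event
\[
\max_k|y_k|<\frac1{2n},\qquad\sum_k|y_k|\le4nb\sqrt{2(d+1)}
\]
has probability at least $1/2$. The event implies $q\in\Sigma$, so restoring the restriction can only increase its probability.

\emph{Conclusion.} On this event apply Lemma~\ref{lem:test} with $w_i=1$ and $z_i=Q_i$. We have $S=n-1$, $\|f^\circ\|_2^2=n(n^2-1)/12$ and $\theta\le1/(n^3\Lambda)$. Hence
\[
E\le\frac n\Lambda\left(4\sqrt2\,(d+1)^{3/2}+2\right)\le\frac{7n(d+1)^{3/2}}\Lambda,
\]
and both bounds follow. \qed

\section{Missing Proofs from Section~\ref{sec:app}}\label{app:app}
\subsection{Proof of Lemma~\ref{lem:error}}
Let $u=v'-v$, and assume that $\omega>0$. For $s\in[0,1]$, formula \eqref{eq:Phi} gives $x_{ij}(v+su)\ge e^{-s\omega}x_{ij}(v)$. Since $\la g,G_ig\ra=p_i\min_c\sum_jx_{ij}(g_j-c)^2$, it follows that $G(v+su)\succeq e^{-s\omega}G(v)$. The case $s=1$ proves the first claim. For the second,
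\[
\frac\omega2\|\nabla\Phi(v')-\nabla\Phi(v)\|_1\ge\la\nabla\Phi(v')-\nabla\Phi(v),u\ra=\int_0^1\la u,G(v+su)u\ra\,ds\ge\frac{1-e^{-\omega}}\omega\cdot\frac{\omega^2}{\kappa(v)}.
\]
Rearranging gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:sinkhorn}}
Let $F(v)=\Phi(v)-\la q,v\ra$, and put
\[
F_t=F(v^t)-F(v^*),\qquad\omega_t=\osc(v^t-v^*),\qquad\eta_t=\tfrac12\|\nabla\Phi(v^t)-q\|_1.
\]
If the test is passed at time $t$, then Lemma~\ref{lem:error} gives $1-e^{-\omega_t}\le\delta/2$. Since $\delta\le1$, this implies $\omega_t\le\delta$. So the output is correct.

\emph{One update.} The update can be written as
\[
v_j^{t+1}=\ln q_j-\ln\sum_i\frac{p_ie^{-C_{ij}/\mu}}{\sum_ke^{v_k^t-C_{ik}/\mu}}.
\]
This map is monotone, commutes with adding multiples of $\one$, and fixes $v^*$. Hence $\omega_t$ is nonincreasing. The same formula at $v^*$ gives $\osc(v^*-\ln q)\le\|C\|_\infty/\mu$.

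Let $\hat q=\nabla\Phi(v^t)$. By Jensen's inequality,
\[
\Phi(v^{t+1})-\Phi(v^t)=\sum_ip_i\ln\sum_jx_{ij}(v^t)\frac{q_j}{\hat q_j}\le0.
\]
So $F_t-F_{t+1}\ge\sum_jq_j\ln(q_j/\hat q_j)$. Pinsker's inequality, the convexity of $F$ and Lemma~\ref{lem:error} give, respectively,
\begin{equation}\label{eq:three}
F_t-F_{t+1}\ge2\eta_t^2,\qquad F_t\le\eta_t\omega_t,\qquad\eta_t\ge\frac{1-e^{-\omega_t}}\kappa.
\end{equation}

\emph{First phase.} Suppose that $\omega_0>1$. We use the two-stage count of \cite{DGK}. By \eqref{eq:three}, $F_{t+1}\le F_t-2F_t^2/\omega_0^2$, so $F_t\le\omega_0^2/(2t)$. After $\lceil\kappa\omega_0\rceil$ updates we have $F_t\le\omega_0/(2\kappa)$. Every update with $\omega_t>1$ decreases $F$ by at least $1/(2\kappa^2)$, so there are at most $\kappa\omega_0$ further such updates. Hence $\omega_{t_1}\le1$ for some $t_1\le2\kappa\omega_0+1$. If $\omega_0\le1$, take $t_1=0$. In both cases $F_{t_1}\le1$.

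\emph{Second phase.} For $t\ge t_1$, \eqref{eq:three} gives $\eta_t\ge\omega_t/(2\kappa)$. Therefore
\[
F_t-F_{t+1}\ge\frac{\eta_t\omega_t}\kappa\ge\frac{F_t}\kappa,\qquad\text{and so}\qquad F_t\le e^{-(t-t_1)/\kappa}.
\]
Also $\kappa(v^t)\le e\kappa$ and $2\eta_t^2\le F_t$, so $2\eta_t\kappa(v^t)\le4\kappa\sqrt{F_t}$. The test is thus passed at every $t\ge t_1+2\kappa\ln(4\kappa/\delta)$. The algorithm stops within $n$ further updates. Since $n+1\le2\kappa$ and $4e<11$, the stated bound follows.

\emph{Asymptotic rate.} All orbits converge to $v^*$ in $\R^n/\R\one$. The Jacobian of the update at $v^*$ is
\[
I-\diag(q)^{-1}G=\diag(q)^{-1}\pi^\top\diag(p)^{-1}\pi.
\]
It is self-adjoint and positive semidefinite for the inner product weighted by $q$. Let $\Var_q(g)$ be the variance of the entries of $g$ under $q$. By Lemma~\ref{lem:ostrowski} and $\Var_q(g)\le\osc(g)^2/4$,
\[
1-\varrho=\min_{g\notin\R\one}\frac{\la g,Gg\ra}{\Var_q(g)}\ge\frac4\kappa.
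\]
The Jacobian has the same spectrum as
\[
\diag(p)^{-1}\pi\diag(q)^{-1}\pi^\top=I-\mu\diag(p)^{-1}\nabla^2\cW^*_{q,\mu}(\lambda^*).
\]
For $p=\one/n$ the second largest eigenvalue of this matrix is $1-n\mu\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:halving}}
Let $\pi$ and $\pi'$ be the two plans, and put $w=v'-2v$. By \eqref{eq:Phi}, $\pi'_{ij}=\pi_{ij}^2e^{w_j-y_i}$ for some $y\in\R^n$. The $2n$ numbers $w_j,y_i$ split $[\min w,\max w]$ into at most $2n-1$ intervals. Let $(\alpha,\alpha+s)$ be one of them, and put
\[
S=\{i:y_i>\alpha\},\qquad T=\{j:w_j>\alpha\}.
\]
Both $T$ and $T^c$ are nonempty. Write $\pi(S,T)=\sum_{i\in S,j\in T}\pi_{ij}$.

On $S^c\times T$ we have $\pi_{ij}^2\le e^{-s}\pi'_{ij}$. By the Cauchy--Schwarz inequality, $\pi(S^c,T)\le ne^{-s/2}$. On $S\times T^c$ we have $\pi'_{ij}\le e^{-s}\pi_{ij}^2$, so $\pi'(S,T^c)\le e^{-s}$. The two plans have the same marginals, and hence
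\[
\pi'(S^c,T)-\pi'(S,T^c)=\pi(S^c,T)-\pi(S,T^c)\le ne^{-s/2}.
\]
Applying \eqref{eq:energy} for $\pi'$ to the indicator vectors of $S$ and $T$ gives
\[
\frac1{\kappa'}\le\pi'(S^c,T)+\pi'(S,T^c)\le ne^{-s/2}+2e^{-s}\le2ne^{-s/2}.
\]
So every interval has length $s\le2\ln(2n\kappa')$. Summing the lengths proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:sa}}
By \eqref{eq:lambda}, $\osc(\lambda(v)-\lambda(v^*))\le\mu\osc(v-v^*)$. It therefore suffices to take $\delta=\min\{1,\hat\delta/(\mu\sqrt n)\}$ and to return the projection of $\lambda(v)$ onto $\one^\perp$.

If $1+\|C\|_\infty/\mu\le n$, we use {\tt Sinkhorn} from $\ln q^k$. This makes $M=N$ calls, each with initial error at most $\|C\|_\infty/\mu$.

Otherwise we use {\tt Scaled-Sinkhorn}, which makes $M=NJ$ calls. Before each stage, $v$ is within oscillation $1$ of the solution for the previous regularization parameter. For the first stage this holds because $2^J\mu\ge\|C\|_\infty$. By Lemma~\ref{lem:halving}, a call with condition number $\kappa'$ has initial error at most $2+4n\ln(2n\kappa')$.

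In both cases, let $\kappa_1,\dots,\kappa_M$ be the condition numbers of the calls. The regularization parameters are deterministic, and $q^k$ is independent of $p^k$. So each $\kappa_l$ satisfies \eqref{eq:tail}. Put $t=2MK/\beta$. Then
\[
\PP\Big\{\max_l\kappa_l\ge t\Big\}\le\frac\beta2,\qquad\EE\min\{\kappa_l,t\}\le K\left(1+\ln\frac{2M}\beta\right).
\]
By Markov's inequality and the union bound, with probability at least $1-\beta$,
\[
\max_l\kappa_l\le\frac{2MK}\beta\qquad\text{and}\qquad\sum_l\kappa_l\le\frac{2MK}\beta\left(1+\ln\frac{2M}\beta\right).
\]
It remains to sum the bound of Theorem~\ref{thm:sinkhorn} over the calls and to multiply by the cost $O(n^2)$ per update. \qed

\end{document}
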